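Claude

*Autonomous unpublished manuscript*

# A SHORT PROOF THAT THE IMPLICIT LAGRANGIAN HAS THE ORDER OF THE SQUARED NATURAL RESIDUAL

**ABSTRACT**

Tseng, Yamashita and Fukushima extended the implicit Lagrangian to generalized complementarity problems over a closed convex cone. They proved that, for each positive parameter other than 1, its absolute value is a merit function of the same order as the squared natural residual, and is differentiable when the data are. We give a simpler proof, with the same hypotheses and constants. It rests on one completion of squares and one inequality with a one-line proof, which together yield the lower bound, the upper bound, the parameter symmetry and the gradient. We also recover their theorem on the regularized gap function and, under their condition on the Jacobians, their theorem on stationary points.

**KEY WORDS.** Complementarity problem, implicit Lagrangian, natural residual, merit function, Moreau decomposition.

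## 1 Introduction

Two of the best known smooth reformulations of the nonlinear complementarity problem use the regularized gap function of Fukushima [Fuk92] and the implicit Lagrangian of Mangasarian and Solodov [MaS93]. For linear problems, Luo et al. [LMRS94] bounded the implicit Lagrangian on both sides by multiples of the squared natural residual. Tseng, Yamashita and Fukushima [TYF94] obtained these bounds for nonlinear problems over any closed convex cone. Later, Peng [Pen97] viewed the implicit Lagrangian as a difference of two regularized gap functions, which led to the D-gap function for variational inequalities (see [YTF97] and [FaP03, Section 10.3]).

The simplest complete proof of the theorem of [TYF94] that we know is the original one. It gives a separate argument for each of four assertions. Differentiability comes from Danskin's theorem. The symmetry in the parameter comes from an identity, used twice, that converts a minimum over one cone into a maximum over its polar. The upper bound comes from rearranging the minimand and inserting a test point. The lower bound is then deduced from the upper bound at the reciprocal parameter. Can a single estimate do this work? We show that it can, provided the function is first written in terms of the projection onto one cone only.

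Let $\mathcal K$ be a nonempty closed convex cone in $\Re^n$, let $\mathcal K^\circ=\{\zeta:\langle\psi,\zeta\rangle\le0\ \ \forall\psi\in\mathcal K\}$ be its polar, and let $G,H:\Re^m\to\Re^n$ be continuous. Call a pair $(p,q)$ *complementary* if $p\in\mathcal K$, $q\in\mathcal K^\circ$ and $\langle p,q\rangle=0$. The problem is

$$\text{[GNCP]}\qquad\text{Find } x\in\Re^m \text{ such that } (G(x),H(x)) \text{ is complementary.}$$

For $\alpha\in(0,\infty)$, the main object of [TYF94] is $\tilde m_\alpha(x)=\tilde\pi_\alpha(G(x),H(x))$, where

$$\tilde\pi_\alpha(u,v)=\min_{\psi\in\mathcal K,\ \zeta\in\mathcal K^\circ}\Big\{\langle u,v\rangle-\langle v,\psi\rangle-\langle u,\zeta\rangle+\frac1{2\alpha}\big(\|u-\psi\|^2+\|v-\zeta\|^2\big)\Big\}.\tag{1}$$

For the ordinary complementarity problem, $-\tilde m_\alpha$ is the implicit Lagrangian. With $P$ and $Q$ denoting the projections onto $\mathcal K$ and $\mathcal K^\circ$, the residuals are

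$$R_\alpha(x)=G(x)-P(G(x)+\alpha H(x)),\qquad S_\alpha(x)=H(x)-Q(H(x)+\alpha G(x)),$$

and $R_1$ is the natural residual.

Our contribution is the proof, in Section 2, of the main theorem of that paper [TYF94, Proposition 2.2 and Theorem 3.2], stated below as Proposition 2.1 and Theorem 3.1. Danskin's theorem and the conversion identity are no longer needed, and the two bounds are the two sides of one estimate, valid for all $\alpha>0$. The same formulas also give [TYF94, Theorems 3.1 and 4.1], which appear here as Theorems 3.2 and 4.1.

The ingredients have precedents. Formula (6) below is the difference representation of [Pen97], written out for a cone. Lemma 2.1 is the standard pair of quadratic bounds for a convex function with Lipschitz gradient, in a case that goes back to Moreau [Mor65]. Giselsson and Fält [GiF18, Theorem 3.1] use bounds of this kind to estimate the envelope functions of splitting methods from both sides, and theirs is the closest technique known to us. The point about which we expand is the test point of [TYF94]. What we add is the observation that, about this point, the constant and linear terms of (6) cancel and the remainder gives both constants exactly.

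Regarding notation, $\|\cdot\|$ is the Euclidean norm, and $\nabla G$ is the $m\times n$ matrix whose columns are the gradients of the components of $G$. A square matrix $M$, symmetric or not, is called positive definite if $\langle y,My\rangle>0$ for all $y\neq0$.

## 2 Properties of $\tilde\pi_\alpha$

The only result we quote is Moreau's decomposition [Mor62], which is also used throughout [TYF94]: *for each $z\in\Re^n$, the pair $(Pz,Qz)$ is the unique complementary pair with sum $z$.* In particular $\|z\|^2=\|Pz\|^2+\|Qz\|^2$, so the function $\phi(z)=\|Pz\|^2$ satisfies

$$\phi(z)=\min_{\zeta\in\mathcal K^\circ}\|z-\zeta\|^2=\|z\|^2-\min_{\psi\in\mathcal K}\|z-\psi\|^2.\tag{2}$$

**Lemma 2.1** *If $(p,q)$ is complementary, then for every $h\in\Re^n$,*

$$0\le\phi(p+q+h)-\|p\|^2-2\langle p,h\rangle\le\|h\|^2.\tag{3}$$

**Proof.** Take $z=p+q+h$, $\psi=p$ and $\zeta=q$ in (2) to get $\|p+q+h\|^2-\|q+h\|^2\le\phi(z)\le\|p+h\|^2$, and expand. □

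With $(p,q)=(Pz,Qz)$, inequality (3) shows that $\phi$ is differentiable at every $z$, with $\nabla\phi(z)=2Pz$.

**Proposition 2.1** *Let $\alpha\in(0,\infty)$ and $u,v\in\Re^n$, and put $a=u+\alpha v$, $b=v+\alpha u$ and $r=u-P(u+v)$. Then*

$$(1-\alpha)\|r\|^2\ \le\ \tilde\pi_\alpha(u,v)=-\tilde\pi_{1/\alpha}(u,v)\ \le\ (1/\alpha-1)\|r\|^2.\tag{4}$$

*Moreover, $\tilde\pi_\alpha$ is differentiable, with*

$$\alpha\nabla_u\tilde\pi_\alpha(u,v)=Qa-\alpha Qb,\qquad\alpha\nabla_v\tilde\pi_\alpha(u,v)=Pb-\alpha Pa.\tag{5}$$

**Proof.** Completing squares shows that $2\alpha$ times the minimand in (1) is $(1-\alpha^2)\|u\|^2+\|b-\zeta\|^2+\|a-\psi\|^2-\|a\|^2$. Hence, by (2),

$$2\alpha\,\tilde\pi_\alpha(u,v)=(1-\alpha^2)\|u\|^2+\phi(v+\alpha u)-\phi(u+\alpha v).\tag{6}$$

Differentiating (6), and using $(1-\alpha^2)u=a-\alpha b$, gives (5). Since $\alpha^2\phi(z)=\phi(\alpha z)$, replacing $\alpha$ by $1/\alpha$ in (6) and multiplying by $\alpha^2$ only changes the sign of the right side. This gives the equality in (4).

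For the bounds, let $p=P(u+v)$ and $q=Q(u+v)$. Then $u=p+r$ and $v=q-r$, so

$$b=\alpha p+q-(1-\alpha)r,\qquad a=p+\alpha q+(1-\alpha)r.$$

The pairs $(\alpha p,q)$ and $(p,\alpha q)$ are complementary. By Lemma 2.1, the three terms of (6) are therefore

$$\begin{array}{rcrrl}
(1-\alpha^2)\|u\|^2&=&(1-\alpha^2)\|p\|^2&+\ 2(1-\alpha^2)\langle p,r\rangle&+\ (1-\alpha^2)\|r\|^2,\\[2pt]
\phi(b)&=&\alpha^2\|p\|^2&-\ 2\alpha(1-\alpha)\langle p,r\rangle&+\ e_1,\\[2pt]
-\phi(a)&=&-\|p\|^2&-\ 2(1-\alpha)\langle p,r\rangle&-\ e_2,
\end{array}$$

where $e_1$ and $e_2$ lie between $0$ and $(1-\alpha)^2\|r\|^2$. The first two columns on the right each sum to zero. Thus

$$\big|\,2\alpha\,\tilde\pi_\alpha(u,v)-(1-\alpha^2)\|r\|^2\,\big|\le(1-\alpha)^2\|r\|^2.$$

This is the pair of inequalities in (4), because $(1-\alpha^2)-(1-\alpha)^2=2\alpha(1-\alpha)$ and $(1-\alpha^2)+(1-\alpha)^2=2(1-\alpha)$. □

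Neither constant can be improved. For $\mathcal K=[0,\infty)\subset\Re$, formula (6) shows that one bound in (4) is attained at $(u,v)=(1,-1)$ and the other at $(-1,1)$.

## 3 Merit Functions for GNCP

The main theorem is Proposition 2.1 read at $(u,v)=(G(x),H(x))$.

**Theorem 3.1** ([TYF94, Theorem 3.2]) *Let $\alpha\in(0,\infty)$. For every $x\in\Re^m$,*

$$(1-\alpha)\|R_1(x)\|^2\le\tilde m_\alpha(x)=-\tilde m_{1/\alpha}(x)\le(1/\alpha-1)\|R_1(x)\|^2.$$

*The function $\tilde m_\alpha$ is nonnegative if $\alpha<1$ and nonpositive if $\alpha>1$, and in both cases its zeros are exactly the solutions to GNCP. It vanishes identically if $\alpha=1$. When $G$ and $H$ are differentiable, $\tilde m_\alpha$ is differentiable, with*

$$\nabla\tilde m_\alpha(x)=\nabla G(x)\Big(S_\alpha(x)+\frac1\alpha R_\alpha(x)\Big)+\nabla H(x)\Big(R_\alpha(x)+\frac1\alpha S_\alpha(x)\Big).$$

**Proof.** Here $r=R_1(x)$, so the first display is (4). By Moreau's decomposition, $r=0$ if and only if $(u,v)$ is complementary. The claims on signs and zeros follow. Since $R_\alpha(x)=u-Pa$ and $S_\alpha(x)=v-Qb$, the two vectors in (5) are $R_\alpha(x)+\alpha S_\alpha(x)$ and $S_\alpha(x)+\alpha R_\alpha(x)$. The chain rule now gives the gradient. □

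This completes the proof of the main theorem. The other merit function of [TYF94], which extends the regularized gap function, is $\hat m_\alpha(x)=\hat\pi_\alpha(G(x),H(x))$, where

$$\hat\pi_\alpha(u,v)=\min_{\zeta\in\mathcal K^\circ}\Big\{-\langle u,\zeta\rangle+\frac1{2\alpha}\|v-\zeta\|^2\Big\}.$$

It is treated there with Danskin's theorem and a lemma of Gafni and Bertsekas [GaB84] that compares residuals with different step sizes. Both can be replaced by (2) and (3). The next statement contains [TYF94, Theorem 3.1], which has $\beta^2$ in place of $\beta(2-\beta)\ge\beta^2$.

**Theorem 3.2** *Let $\alpha\in(0,\infty)$ and $\beta=\min\{1,\alpha\}$. If $G(x)\in\mathcal K$, then*

$$\hat m_\alpha(x)\ge\frac{\beta(2-\beta)}{2\alpha}\|R_1(x)\|^2,$$

*and such an $x$ solves GNCP if and only if $\hat m_\alpha(x)=0$. When $G$ and $H$ are differentiable, $\hat m_\alpha$ is differentiable on $\Re^m$, with*

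$$\nabla\hat m_\alpha(x)=\nabla G(x)\big(S_\alpha(x)-H(x)\big)+\frac1\alpha\nabla H(x)S_\alpha(x).$$

**Proof.** Keep the notation $u,v,b,p,q,r$. Completing the square and using (2) gives

$$2\alpha\,\hat\pi_\alpha(u,v)=\|v\|^2-\|b\|^2+\phi(b)=\|v\|^2-\min_{\psi\in\mathcal K}\|b-\psi\|^2.$$

The middle expression yields $\nabla_u\hat\pi_\alpha=-Qb$ and $\nabla_v\hat\pi_\alpha=(v-Qb)/\alpha$, and hence the gradient formula. If $u\in\mathcal K$, we may take $\psi=\beta p+(\alpha-\beta)u$ in the last expression. Since $v=q-r$ and $\langle q,r\rangle=\langle q,u\rangle\le0$, we obtain

$$2\alpha\,\hat\pi_\alpha(u,v)\ge\|v\|^2-\|v+\beta r\|^2=\beta(2-\beta)\|r\|^2-2\beta\langle q,r\rangle\ge\beta(2-\beta)\|r\|^2.$$

So $\hat m_\alpha(x)=0$ forces $r=0$. Conversely, at a solution the choice $\zeta=v$ in the definition gives $\hat m_\alpha(x)\le0$, and hence $\hat m_\alpha(x)=0$. □

## 4 Stationary Points of $\tilde m_\alpha$ and Solutions to GNCP

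For completeness we include the stationary point theorem of [TYF94], which extends a result of [YaF95]. The sign argument below is that of [TYF94]. It is a little quicker here because (5) already has the form the argument needs.

**Theorem 4.1** ([TYF94, Theorem 4.1]) *Let $G$ and $H$ be differentiable and let $\alpha\in(0,\infty)$. Each solution to GNCP is a stationary point of $\tilde m_\alpha$. The converse holds if $\alpha\ne1$, $m=n$, and the following condition is satisfied.*

*A1: For each $x$, the matrix $\nabla G(x)$ is nonsingular, and $M(x)=-\Lambda(x)[\nabla G(x)]^{-1}\nabla H(x)$ is positive definite for some $\Lambda(x)=\mathrm{diag}(\lambda_1I,\dots,\lambda_lI)$. Here all $\lambda_j>0$ and, up to a permutation of coordinates, the blocks correspond to a factorization $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_l$ into closed convex cones.*

**Proof.** By Theorem 3.1, a solution is a global minimizer or maximizer of $\tilde m_\alpha$, so it is stationary.

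Conversely, let $x$ be stationary. Let $\xi=Qa-\alpha Qb$ and $\eta=Pb-\alpha Pa$ be the vectors in (5) at $(u,v)=(G(x),H(x))$. Omitting the argument $x$, we have $\nabla G\,\xi+\nabla H\,\eta=0$, that is, $\Lambda\xi=M\eta$. The projections act block by block, so $\langle Py,\Lambda Qz\rangle\le0$ for all $y$ and $z$, with equality when $y=z$. Therefore

$$\langle\eta,M\eta\rangle=\langle\eta,\Lambda\xi\rangle=\langle Pb,\Lambda Qa\rangle+\alpha^2\langle Pa,\Lambda Qb\rangle\le0.$$

Hence $\eta=0$, and then $\xi=0$. By (6), $\tilde\pi_\alpha$ is positively homogeneous of degree two, so Euler's identity gives $2\alpha\,\tilde m_\alpha(x)=\langle u,\xi\rangle+\langle v,\eta\rangle=0$. By Theorem 3.1, $x$ solves GNCP. □

## 5 Conclusion and Extensions

The growth, symmetry and differentiability of $\tilde m_\alpha$ all follow from formula (6) and inequality (3). Section 2 uses neither compactness nor coordinates, so it holds unchanged in a real Hilbert space, with Fréchet derivatives. An extension of this kind was anticipated in [TYF94].

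The argument does rely on $\mathcal K$ being a cone. For a general closed convex set one has the usual D-gap estimate (see [YTF97], [FaP03]), which in our notation and for $\alpha<1$ reads

$$\tfrac12(1/\alpha-\alpha)\|R_\alpha(x)\|^2\le\tilde m_\alpha(x)\le\tfrac12(1/\alpha-\alpha)\|R_{1/\alpha}(x)\|^2.$$

This estimate involves two different residuals. Passing to $R_1$ by the lemma of [GaB84] gives the constants $\alpha(1-\alpha^2)/2$ and $(1-\alpha^2)/(2\alpha^3)$, both weaker than those of Theorem 3.1. Expanding about the Moreau decomposition of $u+v$ avoids this step, since $R_1$ is the only residual that enters the estimate.

## References

[FaP03] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[Fuk92] M. Fukushima, Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems, *Mathematical Programming*, 53 (1992), 99–110.

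[GaB84] E. M. Gafni and D. P. Bertsekas, Two-Metric Projection Methods for Constrained Optimization, *SIAM Journal on Control and Optimization*, 22 (1984), 936–964.

[GiF18] P. Giselsson and M. Fält, Envelope Functions: Unifications and Further Properties, *Journal of Optimization Theory and Applications*, 178 (2018), 673–698. Numbering follows arXiv:1606.01327v3.

[LMRS94] Z.-Q. Luo, O. L. Mangasarian, J. Ren, and M. V. Solodov, New Error Bounds for the Linear Complementarity Problem, *Mathematics of Operations Research*, 19 (1994), 880–892.

[MaS93] O. L. Mangasarian and M. V. Solodov, Nonlinear Complementarity as Unconstrained and Constrained Minimization, *Mathematical Programming*, 62 (1993), 277–297.

[Mor62] J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *Comptes Rendus de l'Académie des Sciences de Paris*, 255 (1962), 238–240.

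[Mor65] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France*, 93 (1965), 273–299.

[Pen97] J.-M. Peng, Equivalence of Variational Inequality Problems to Unconstrained Minimization, *Mathematical Programming*, 78 (1997), 347–355.

[TYF94] P. Tseng, N. Yamashita, and M. Fukushima, Equivalence of Complementarity Problems to Differentiable Minimization: A Unified Approach, manuscript (January 30, 1994); published in *SIAM Journal on Optimization*, 6 (1996), 446–460. Numbering follows the manuscript.

[YaF95] N. Yamashita and M. Fukushima, On Stationary Points of the Implicit Lagrangian for Nonlinear Complementarity Problems, *Journal of Optimization Theory and Applications*, 84 (1995), 653–663.

[YTF97] N. Yamashita, K. Taji, and M. Fukushima, Unconstrained Optimization Reformulations of Variational Inequality Problems, *Journal of Optimization Theory and Applications*, 92 (1997), 439–456.
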